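\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}

\title{\textbf{BFGS Attains the Optimal Statistical Radius for Generalized Linear Models with Nearly Linear Sample Size}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a generalized linear model (GLM) with link function $x\mapsto x^p$, the least-square loss becomes flat near the true parameter when the signal-to-noise ratio (SNR) is low. For this regime, the main theorem of Jin, Ren, Ho and Mokhtari states that BFGS with unit step size, given $n\gtrsim(d\log d)^{2p}$ samples in dimension $d$, produces some iterate with error $\mathcal{O}((d/n)^{1/(2p+2)})$ in logarithmically many steps. They conjectured that the exponent can be improved to the optimal $1/(2p)$. We prove this conjecture for the same algorithm, and we reduce the required sample size to $d$ times a power of $\log n$. At this sample size the empirical loss is no longer uniformly close to the population loss. In the norm induced by the feature covariance, all our constants depend only on $p$. We determine the number of iterations up to an additive constant, and we show that the guarantee holds for the last iterate if the method is stopped when the training loss fails to decrease. We also show that, from a warm start, the same method attains the minimax rate in the middle and high SNR regimes. The proofs combine an exact recursion for the BFGS search direction with a data-dependent norm in which the empirical gradient is well behaved.
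\end{abstract}

\section{Introduction}\label{sec:intro}

A statistical parameter is commonly estimated by running an iterative method on an empirical loss. The quality of such a procedure is measured by how close its iterates come to the true parameter, how many iterations this takes, and how many samples are needed. We study these quantities for the generalized linear model (GLM) $Y_i=(X_i^\top\theta^*)^p+\zeta_i$, where $p\geq2$ is an integer, and for the least-square problem
\begin{equation}\label{eq:loss}
\min_{\theta\in\R^d}\ \Ln(\theta):=\frac1n\sum_{i=1}^n\big(Y_i-(X_i^\top\theta)^p\big)^2 .
\end{equation}
In the low signal-to-noise ratio (SNR) regime, $\theta^*$ is close to zero and the best possible error is of order $(d/n)^{1/(2p)}$.

The loss is very flat in this regime, and gradient descent (GD) with a fixed step size needs polynomially many iterations \citep{Ho2020}. For $\theta^*=0$, GD with the Polyak step size \citep{RenPolyak} and GD normalized by the largest Hessian eigenvalue \citep{RenNorm} reach the optimal radius in logarithmically many iterations. Both methods move along the gradient, so they are sensitive to the conditioning of the feature covariance.

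To remove this sensitivity, \citet{JRHM} analyzed the BFGS method with unit step size. On the population loss with $\theta^*=0$, they showed that the iterates stay on a ray and contract at a rate determined by $p$ alone. Their finite sample result (their Theorem 4) is weaker. It requires $n\gtrsim(d\log(d/\delta))^{2p}$, where $\delta$ is the failure probability, and it bounds the error of the best iterate by $\mathcal{O}((d\log(1/\delta)/n)^{1/(2p+2)})$. They conjectured that BFGS in fact reaches the optimal radius, and they left the middle SNR regime open.

To our knowledge, this is still the best guarantee for BFGS in this model. Later global analyses of BFGS use a line search and cover strongly convex \citep{JJM}, self-concordant \citep{JM25} or smooth convex objectives \citep{Ding2026}. They do not apply to \eqref{eq:loss}, which is in general nonconvex. The sample size raises a separate difficulty. Existing analyses of the low SNR regime compare $\Ln$ uniformly with its expectation, and such a comparison fails when $n\ll d^p$. We therefore ask:

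\begin{quote}
\textit{Does BFGS with unit step size reach the optimal statistical radius, and does it do so with a number of samples nearly proportional to the dimension?}
\end{quote}

\textbf{Contributions.} We answer both parts affirmatively, keeping the step size and the initial matrix of \citet{JRHM}.

\begin{itemize}
\item \textbf{Perturbed population loss.} We prove a deterministic stability theorem for BFGS near a degenerate minimizer (Theorem~\ref{thm:stable}). The distance between the perturbed and unperturbed iterates stays of the order of the final radius, with a constant that does not grow with the iteration count.

\item \textbf{Finite sample, low SNR.} BFGS reaches the minimax radius $\mathcal{O}(((d+\log(1/\delta))/n)^{1/(2p)})$ (Theorem~\ref{thm:main}). For a fixed initial point, $n\gtrsim d\,\mathrm{polylog}(n/\delta)$ samples suffice. With $n\gtrsim(d+\log(1/\delta))^p$ samples, the result holds for all initial points at once. The error bounds are two-sided, and a stopping rule with no tuning parameter gives a last-iterate guarantee. At $\theta^*=0$, the iterates can even go below the conjectured radius (Theorem~\ref{thm:fine}).

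\item \textbf{Finite sample, middle and high SNR.} Under the same sample size conditions and from a warm start, BFGS converges linearly to the minimax radius $\mathcal{O}(\sqrt{d/n}/\|\theta^*\|^{p-1})$ (Theorem~\ref{thm:middle}).
\end{itemize}

\noindent\textbf{Outline.} Sections~\ref{sec:bfgs} and~\ref{sec:glm} describe the algorithm and the model. Section~\ref{sec:pop} states the stability theorem, and Section~\ref{sec:sample} applies it to the empirical loss. Section~\ref{sec:middle} treats stronger signals. All proofs are in the appendix.

\section{BFGS algorithm}\label{sec:bfgs}

For a differentiable function $f$, write $g_k=\nabla f(\theta_k)$, $s_k=\theta_{k+1}-\theta_k$ and $u_k=g_{k+1}-g_k$. BFGS with unit step size is the iteration
\begin{equation}\label{eq:bfgs}
\theta_{k+1}=\theta_k-H_kg_k,\qquad
H_{k+1}=V_k^\top H_kV_k+\frac{s_ks_k^\top}{s_k^\top u_k},\qquad
V_k=I-\frac{u_ks_k^\top}{s_k^\top u_k}.
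\end{equation}
If $H_k\succ0$ and $s_k^\top u_k>0$, then $H_{k+1}\succ0$. If $g_k=0$, all later iterates are set equal to $\theta_k$. Apart from the gradient evaluation, a step costs $\mathcal{O}(d^2)$ operations.

On the empirical loss we always take $H_0=\nabla^2\Ln(\theta_0)^{-1}$, and we denote the iterates by $\theta_k^n$. With this choice, the iterates commute with invertible linear changes of variables and are unchanged when the loss is multiplied by a positive number. We may therefore analyze them in any inner product, provided gradients, Hessians and transposes are taken in that inner product.

We also use the following stopping rule. Let $k_{\rm stop}\in\{0,1,\dots,\infty\}$ be the first $k$ at which $H_k$ is undefined or not positive definite, or at which $\Ln(\theta_{k+1}^n)\geq\Ln(\theta_k^n)$. The \emph{stopped iterates} are
\begin{equation}\label{eq:stop}
\hat\theta_k:=\theta^n_{\min\{k,\,k_{\rm stop}\}}.
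\end{equation}

\section{Generalized linear model with polynomial link function}\label{sec:glm}

We observe $n$ independent samples from the model
\begin{equation}\label{eq:model}
Y_i=(X_i^\top\theta^*)^p+\zeta_i,\qquad X_i\sim\mathcal N(0,\Sigma),\qquad \zeta_i\sim\mathcal N(0,\sigma^2),
\end{equation}
where $\Sigma\succ0$, $\sigma>0$, and $\zeta_i$ is independent of $X_i$. Errors are measured in the norm $\|v\|_\Sigma=\|\Sigma^{1/2}v\|$. Euclidean bounds follow from $\|v\|\leq\lambda_{\min}(\Sigma)^{-1/2}\|v\|_\Sigma$. For a failure probability $\delta\in(0,1)$, set
\[
D=d+\log(1/\delta),\qquad L=\log(3n/\delta),\qquad
\varepsilon_n=\sigma\sqrt{D/n},\qquad
\rho_n=\big(\|\theta^*\|_\Sigma^p+\varepsilon_n\big)^{1/p}.
\]
We write $m=2p-1$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $p$ and may change from line to line.

\textbf{SNR regimes.} The low SNR regime is $\|\theta^*\|_\Sigma^p\lesssim\varepsilon_n$, where $\rho_n\asymp(\sigma^2D/n)^{1/(2p)}$. The middle and high SNR regimes make up the range $\|\theta^*\|_\Sigma^p\gtrsim\varepsilon_n$. The following lower bound is the benchmark for all of them. It is a routine application of Assouad's method, included for completeness; see \citet{LM13} for lower bounds when $p=2$. The proof is in Appendix~\ref{app:lower}.

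\begin{proposition}\label{prop:lower}
For every $s>0$ and every estimator $\hat\theta$, there is a $\theta^*$ with $s/4\leq\|\theta^*\|_\Sigma\leq s$ such that, with probability at least $1/8$,
\[
\min_{\pm}\|\hat\theta\pm\theta^*\|_\Sigma\geq c\min\Big\{s,\ \frac{\sigma\sqrt{d/n}}{s^{p-1}}\Big\}.
\]
\end{proposition}

Taking $s=(\sigma^2d/n)^{1/(2p)}$ shows that no estimator improves on this radius uniformly over the low SNR regime. The zero vector already attains it there. The low SNR results, both here and in earlier work, thus describe the behavior of an optimizer that is not told which regime it is in.

\textbf{Failure of uniform concentration.} Take $\Sigma=I$ and $\theta=X_1/\|X_1\|$. Then $\frac1n\sum_i(X_i^\top\theta)^{2p}\geq\|X_1\|^{2p}/n$, which is of order $d^p/n$. At any fixed unit vector, the expectation of the same sum is $(2p-1)!!$. When $n\ll d^p$, an analysis must therefore show that the iterates avoid such directions.

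\section{Convergence analysis in the low SNR regime: Perturbed population loss}\label{sec:pop}

When $\theta^*=0$, the population loss is $(2p-1)!!\,\|\theta\|_\Sigma^{2p}+\sigma^2$. \citet{JRHM} showed that the BFGS iterates for this loss are $\tau_k\theta_0$, where
\begin{equation}\label{eq:tau}
\tau_k=\prod_{j<k}r_j,\qquad r_0=1-\frac1m,\qquad r_{k+1}=\phi(r_k),\qquad \phi(r)=\frac{1-r^{m-1}}{1-r^m}.
\end{equation}
They also showed that $r_k$ tends to the root $r_*\in(0,1)$ of $r^m+r^{m-1}=1$. This is the rate of the secant method at a root of multiplicity $m$. An analogous rate for Broyden's method at singular roots goes back to \citet{DK85}.

We show that this trajectory is stable. Fix a unit vector $e$ and write $x^\perp=x-(e^\top x)e$. The next assumption says that, in a thin cone around $e$, the gradient resembles that of a homogeneous function of degree $2p$ down to the scale $\rho$.

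\begin{assumption}\label{ass:cone}
The function $f$ is continuously differentiable. There are $M\geq1$, $\rho\in(0,1)$ and a norm $|\cdot|_*\geq\|\cdot\|$ on $e^\perp$ such that, with $\gamma=\rho^{(p+1)/2}$,
\begin{align}
|\nabla f(te+v)^\perp|_*&\leq Mt^{p-1}(\gamma+|v|_*),\label{eq:A1}\\
\big|e^\top\nabla f(te+v)-t^m/m\big|&\leq M\rho\,t^{m-1}(1+|v|_*/\gamma),\label{eq:A2}
\end{align}
for all $t\in[\rho,1]$ and all $v\perp e$ with $|v|_*\leq\gamma t/\rho$.
\end{assumption}

No convexity is assumed, and no bound is imposed outside the cone. The freedom to choose $|\cdot|_*$ is what will allow a nearly linear sample size.

\begin{theorem}\label{thm:stable}
Suppose Assumption~\ref{ass:cone} holds, and run \eqref{eq:bfgs} from $\theta_0=e$ and $H_0=I$. There is a constant $C_*$, depending only on $p$ and $M$, such that the following holds for every $k$ with $\tau_k\geq C_*\rho$. The matrices $H_0,\dots,H_k$ are well defined and positive definite, $f(\theta_0)>\dots>f(\theta_k)$, and
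\[
|e^\top\theta_k-\tau_k|\leq C_*\rho,\qquad |\theta_k^\perp|_*\leq C_*\gamma .
\]
\end{theorem}

The proof is in Appendix~\ref{app:stable}. The matrix $H_k$ grows like $\tau_k^{2-2p}$ along the search direction, but we show that its quadratic form stays bounded on the hyperplane orthogonal to that direction. Transverse gradient errors enter the next direction only through this bounded part, so their effects are summable. Radial errors are damped because $\phi$ is a contraction.

\begin{remark}
The finite sample proof of \citet{JRHM} loses a constant factor at every iteration, which leads to the weaker exponent. It also uses the bound $\|V_k\|\leq1$. For $d\geq2$, the oblique projector $V_k$ satisfies this bound only when $s_k$ and $u_k$ are parallel. Our arguments do not rely on that proof.
\end{remark}

\section{Convergence analysis in the low SNR regime: Finite sample setting}\label{sec:sample}

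We now return to the empirical loss. Our results hold under either of two conditions on the sample size.

\begin{assumption}\label{ass:n}
For a sufficiently large $C_0$ depending only on $p$, one of the following holds.
\begin{itemize}
\item[(a)] $n\geq C_0D^p$. The initial point $\theta_0$ may depend on the data, and we set $K=1$.
\item[(b)] $n\geq C_0\,dL^{p+1}$. The initial point $\theta_0$ is deterministic, and we set $K=L^{p-1}$.
\end{itemize}
\end{assumption}

The following is our main theorem. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Consider the model \eqref{eq:model} under Assumption~\ref{ass:n}, and let $R=\|\theta_0\|_\Sigma$. There are constants $C_1$ and $C$, depending only on $p$, such that the following holds with probability at least $1-\delta$. Suppose that
\begin{equation}\label{eq:far}
R\geq C_1K^{4/p}\rho_n,
\end{equation}
and let $T$ be the largest integer with $\tau_TR\geq C_1\rho_n$. Then:
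\begin{itemize}
\item[(i)] $\nabla^2\Ln(\theta_0)\succ0$, $k_{\rm stop}\geq T$, and
\[
\tfrac12\tau_kR\leq\|\theta_k^n-\theta^*\|_\Sigma\leq\tfrac32\tau_kR\qquad\text{for }0\leq k\leq T.
\]
\item[(ii)] $\displaystyle\Big|T-\frac{\log(R/\rho_n)}{\log(1/r_*)}\Big|\leq C$.
\item[(iii)] Every $\theta$ with $\Ln(\theta)\leq\Ln(\theta_T^n)$ satisfies $\|\theta-\theta^*\|_\Sigma\leq C\rho_n$. In particular,
\[
\|\theta_T^n-\theta^*\|_\Sigma\leq C\rho_n\qquad\text{and}\qquad\sup_{k\geq T}\|\hat\theta_k-\theta^*\|_\Sigma\leq C\rho_n .
\]
\end{itemize}
In case (a), if \eqref{eq:far} fails, then (iii) holds with $T=0$.
\end{theorem}

\textbf{Comparison with earlier guarantees.} Treat $\sigma$ and $R$ as constants, and assume low SNR. Theorem~\ref{thm:main} then gives
\[
\|\theta_T^n-\theta^*\|_\Sigma\lesssim\Big(\frac{d+\log(1/\delta)}{n}\Big)^{\frac1{2p}},\qquad
T=\frac{\log(n/D)}{2p\log(1/r_*)}+\mathcal{O}(1).
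\]
This proves the conjecture of \citet{JRHM}, and for fixed $\delta$ the radius matches Proposition~\ref{prop:lower}. Positive definiteness of the initial Hessian, which they assume, is here part of the conclusion. Neither $T$ nor the constants depend on the condition number of $\Sigma$.

Case (a) covers every initial point. In case (b), all the hypotheses hold once $n\gtrsim DL^{8p-8}$. By comparison, both \citet[Theorem 4]{JRHM} and the result for normalized GD in \citet[Corollary 1]{RenNorm} require $n\gtrsim(d\log(d/\delta))^{2p}$. For phase retrieval, where $p=2$, the requirement drops from $d^4$ to $d$ up to logarithms. Only the logarithms can be improved, since $\nabla^2\Ln$ is singular when $n<d$.

\textbf{On the stopping rule.} The guarantees of \citet{JRHM}, \citet{RenPolyak} and \citet{RenNorm} concern the best iterate, and the first two papers suggest locating it by cross-validation. By part (iii), the training loss is enough. The rule \eqref{eq:stop} uses no held-out data and no knowledge of $\sigma$ or $\Sigma$.

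\textbf{On the sample size.} Leave-one-out arguments give nearly linear sample sizes in phase retrieval for GD \citep{MWCC}, momentum methods \citep{MM23} and the Gauss--Newton method \citep{Huang24}. They compare the algorithm with copies of itself that omit one sample. We borrow this idea, but apply it to a finite family of vectors built by composing the multilinear maps that make up $\nabla\Ln$. These vectors are indexed by trees, as in the expansions of \citet{Butcher} and \citet{JP24}. Their weighted convex hull, with a small ball added, defines the norm $|\cdot|_*$ (Lemma~\ref{lem:norm}). As a result, we never need to compare BFGS matrices computed from different samples.

The same proof shows that the linear phase can continue below the radius $\rho_n$.

\begin{theorem}\label{thm:fine}
Suppose that Assumption~\ref{ass:n} and \eqref{eq:far} hold and that $\theta_0$ is deterministic. Define
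\[
\tilde\rho_n=\max\Bigg\{\Big(\|\theta^*\|_\Sigma^p+\sigma\sqrt{\tfrac{1+\log(1/\delta)}{n}}\Big)^{1/p},\ \ R\Big(\frac{K\rho_n^p}{R^p}\Big)^{\frac2{p+1}}\Bigg\}.
\]
Then $\tilde\rho_n\leq\rho_n$. With probability at least $1-\delta$, parts (i) and (ii) of Theorem~\ref{thm:main} hold with $\tilde\rho_n$ in place of $\rho_n$, both in the definition of $T$ and in (ii). For this $T$, we have $\|\theta_T^n-\theta^*\|_\Sigma\leq C\tilde\rho_n$.
\end{theorem}

For $\theta^*=0$ and fixed $\sigma$, $R$ and $\delta$, this error is $\mathcal{O}(n^{-1/(2p)}+(K^2d/n)^{1/(p+1)})$. It is $o((d/n)^{1/(2p)})$ when, for example, $d\to\infty$ and $n\geq d^{1+a}$ for a fixed $a>0$. The gain arises because the iterates stay near one ray, along which the noise is one-dimensional. It is specific to very small $\theta^*$, so it is consistent with Proposition~\ref{prop:lower}.

\section{Convergence analysis in the middle and high SNR regimes}\label{sec:middle}

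Theorem~\ref{thm:main} is valid for every $\theta^*$, but for stronger signals it only gives an error of order $\|\theta^*\|_\Sigma$. From a warm start, BFGS attains the optimal error. The proof is in Appendix~\ref{app:middle}.

\begin{theorem}\label{thm:middle}
Consider the model \eqref{eq:model} under Assumption~\ref{ass:n}. There are constants $c$ and $C$, depending only on $p$, such that the following holds with probability at least $1-\delta$. If
\[
\varepsilon_n\leq cK^{-2}\|\theta^*\|_\Sigma^p\qquad\text{and}\qquad\|\theta_0-\theta^*\|_\Sigma\leq cK^{-2}\|\theta^*\|_\Sigma,
\]
then the BFGS iterates are well defined, they coincide with the stopped iterates, and
\[
\|\theta_k^n-\theta^*\|_\Sigma\leq C\,2^{-k}\|\theta_0-\theta^*\|_\Sigma+\frac{C\varepsilon_n}{\|\theta^*\|_\Sigma^{p-1}}\qquad\text{for all }k\geq0.
\]
\end{theorem}

For fixed $\delta$, the last term matches Proposition~\ref{prop:lower}. In case (a), Theorems~\ref{thm:main} and~\ref{thm:middle} together give the minimax rate at every signal strength, with a warm start needed only above the low SNR regime. In case (b), a window of polylogarithmic width remains between the two regimes. There Theorem~\ref{thm:main} is optimal up to logarithmic factors.

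\section{Conclusions}

We showed that BFGS with unit step size follows its population trajectory down to the minimax radius of the low SNR polynomial GLM, and that a nearly linear number of samples suffices. The training loss identifies an iterate with this accuracy. From a warm start, the method is also optimal for stronger signals. Our results use the exact Hessian at the initial point, and we have not optimized the powers of the logarithms. We do not prove convergence to the optimal radius from an arbitrary initial point in the middle SNR regime, and that question remains open.

\appendix
\section*{Appendix}
\section{Proofs}

For a linear map $N$, we write $|N|_*$ for the operator norm induced by $|\cdot|_*$. Every eigenvalue of $N$ has modulus at most $|N|_*$. In particular, $\|N\|\leq|N|_*$ when $N$ is symmetric. If $\|\cdot\|\leq|\cdot|_*$, then both $|x^\top y|$ and $|xy^\top|_*$ are at most $|x|_*|y|_*$.

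The first lemma is a version of Theorem 2 of \citet{JRHM}, with a weaker contraction constant and a short proof.

\begin{lemma}\label{lem:phi}
The map $\phi$, extended continuously to $[0,1]$, is $(1-1/m)$-Lipschitz and sends $[1/2,1]$ into $[2/3,1-2^{-m}]$. All the $r_k$ lie in the latter interval, and $c\,r_*^k\leq\tau_k\leq C\,r_*^k$.
\end{lemma}

\begin{proof}
Let $P(r)=\sum_{j=0}^{m-1}r^j$, so that $\phi(r)=1-r^{m-1}/P(r)$. The AM--GM inequality and $m\geq3$ give $P(r)\geq mr^{(m-1)/2}\geq mr^{m-2}$. Hence
\[
0\leq-\phi'(r)=\frac{r^{m-2}\sum_{j=0}^{m-1}(m-1-j)r^j}{P(r)^2}\leq\frac{(m-1)r^{m-2}}{P(r)}\leq1-\frac1m .
\]
Also $\phi(1)=r_0\geq2/3$ and $\phi(1/2)=1-1/(2^m-1)$, which gives the range. The fixed point of $\phi$ is $r_*$. Thus $\sum_k|r_k-r_*|\leq m$ and $|\log(\tau_k/r_*^k)|\leq3m/2$.
\end{proof}

The second lemma rewrites a BFGS step in coordinates adapted to $e$. Let $\Pi=I-ee^\top$ and $\ell_k=e^\top H_kg_k$. When $\ell_k\neq0$, define $\psi_k\perp e$, $h_k$, $F_k$ and $N_k$ by
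\[
H_kg_k=\ell_kh_k,\qquad h_k=e+\psi_k,\qquad F_k=\Pi-\psi_ke^\top,\qquad N_k=F_kH_kF_k^\top .
\]
We regard $N_k$ as an operator on $e^\perp$.

\begin{lemma}\label{lem:rec}
Suppose that $H_k\succ0$, $\ell_k>0$, and $\alpha_k:=h_k^\top g_k>\beta_k:=h_k^\top g_{k+1}$. Put
\[
z_k=\frac{g_k^\perp-g_{k+1}^\perp}{\alpha_k-\beta_k},\qquad
w_k=\frac{\alpha_kg_{k+1}^\perp-\beta_kg_k^\perp}{\alpha_k-\beta_k}.
\]
Then $H_{k+1}\succ0$ and
\begin{equation}\label{eq:recl}
\ell_{k+1}=\frac{\ell_k\beta_k}{\alpha_k-\beta_k}-z_k^\top N_kw_k .
\end{equation}
If $\ell_{k+1}\neq0$, then $\Delta_k:=\psi_{k+1}-\psi_k$ satisfies
\begin{equation}\label{eq:recN}
\Delta_k=\frac{N_kw_k}{\ell_{k+1}},\qquad
N_{k+1}=(I+\Delta_kz_k^\top)N_k(I+z_k\Delta_k^\top)+\frac{\ell_k}{\alpha_k-\beta_k}\Delta_k\Delta_k^\top .
\end{equation}
\end{lemma}

\begin{proof}
Since $s_k=-\ell_kh_k$, we have $s_k^\top u_k=\ell_k(\alpha_k-\beta_k)>0$. Hence $H_{k+1}\succ0$ and $V_k=I+u_kh_k^\top/(\alpha_k-\beta_k)$. The range of $V_k$ is orthogonal to $h_k$, and every $x\perp h_k$ satisfies $x=F_k^\top x^\perp$. Therefore $V_k=F_k^\top U$ with $U=\Pi V_k=\Pi-z_kh_k^\top$, and
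\begin{equation}\label{eq:Hplus}
H_{k+1}=U^\top N_kU+\frac{\ell_k}{\alpha_k-\beta_k}h_kh_k^\top .
\end{equation}
As $Ug_{k+1}=g_{k+1}^\perp-\beta_kz_k=w_k$, we obtain
\[
H_{k+1}g_{k+1}=N_kw_k+\Big(\frac{\ell_k\beta_k}{\alpha_k-\beta_k}-z_k^\top N_kw_k\Big)h_k .
\]
The component along $e$ gives \eqref{eq:recl}, and the component in $e^\perp$ gives the formula for $\Delta_k$. Finally, $F_{k+1}h_k=-\Delta_k$ and $F_{k+1}U^\top=\Pi+\Delta_kz_k^\top$. Substituting these into \eqref{eq:Hplus} gives the formula for $N_{k+1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}\label{app:stable}

Write $\theta_k=t_ke+v_k$ with $v_k\perp e$, so that $t_{k+1}=t_k-\ell_k$ and $v_{k+1}=v_k-\ell_k\psi_k$. Define
\[
\hat r_k=t_{k+1}/t_k,\qquad \mu_k=\rho/t_k,\qquad \omega_k=\gamma+|v_k|_*+t_k|\psi_k|_*,
\]
and fix the constants
\[
\bar r=1-2^{-m-1},\qquad c_1=\frac{1-\bar r}{2m},\qquad A=\frac{8M}{c_1(1-\bar r)},\qquad \Omega=3mM\exp\Big(\frac{A}{1-\bar r}\Big).
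\]
In this proof, $C$ may depend on $p$ and $M$. A further constant $\Lambda\geq2\Omega$ is chosen large in terms of $p$ and $M$, and $C$ does not depend on $\Lambda$. We will take $C_*\geq\Lambda$, so we may assume $\Lambda\rho\leq1$.

Let $\mathsf P(k)$ be the statement
\[
H_k\succ0,\qquad \hat r_k\in[1/2,\bar r],\qquad \omega_k\leq\Omega\gamma,\qquad |N_k|_*\leq4 .
\]

\subsubsection{Induction base}

By \eqref{eq:A2}, $|\ell_0-1/m|=|\hat r_0-r_0|\leq M\rho$. For large $\Lambda$, this gives $\ell_0\geq1/(2m)$ and $\hat r_0\in[1/2,\bar r]$. By \eqref{eq:A1}, $|\psi_0|_*\leq2mM\gamma$, so $\omega_0\leq3mM\gamma$. Since $N_0=I+\psi_0\psi_0^\top$ and $\gamma\leq\rho\leq1/\Lambda$, we also have $|N_0|_*\leq2$. Thus $\mathsf P(0)$ holds.

\subsubsection{Induction hypothesis and step}

Suppose that $\mathsf P(0),\dots,\mathsf P(k)$ hold and that $t_k\geq\Lambda\rho$. We prove $\mathsf P(k+1)$. Since the $t_j$ decrease, every one-step estimate below also holds at all earlier indices. The geometric decrease of $t_j$ gives
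\begin{equation}\label{eq:sums}
\sum_{j\leq k}t_j\leq\frac1{1-\bar r},\qquad \sum_{j\leq k}\mu_j\leq\frac{\mu_k}{1-\bar r},\qquad \mu_k\leq\frac1\Lambda .
\end{equation}

\emph{The gradient along the step.} Each point $\theta=te+v$ of the segment $[\theta_k,\theta_{k+1}]$ has $t\in[t_k/2,t_k]$ and $\gamma+|v|_*\leq\omega_k\leq\Omega\gamma$. Because $\Lambda\geq2\Omega$, Assumption~\ref{ass:cone} applies to it. We have $|\psi_k|_*\leq\Omega\gamma/t_k$ and $\gamma^2t_k^{p-2}=\mu_k^{p+1}t_k^m$. Hence
\begin{align}
|\nabla f(\theta)^\perp|_*&\leq Mt_k^{p-1}\omega_k,\label{eq:gperp}\\
\big|h_k^\top\nabla f(\theta)-t^m/m\big|&\leq M\Omega\rho\,t_k^{m-1}+M\Omega^2\gamma^2t_k^{p-2}\leq C\mu_kt_k^m .\label{eq:gpar}
\end{align}
For large $\Lambda$, \eqref{eq:gpar} shows that $h_k^\top\nabla f>0$ on the segment, so $f(\theta_{k+1})<f(\theta_k)$. Since $1-\hat r_k^m\geq1-\bar r$, it also gives
\begin{equation}\label{eq:ab}
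0<\alpha_k,\beta_k\leq t_k^m,\qquad \alpha_k-\beta_k\geq c_1t_k^m,\qquad
\Big|\frac{\beta_k}{\alpha_k-\beta_k}-\frac{\hat r_k^m}{1-\hat r_k^m}\Big|\leq C\mu_k .
\end{equation}
So Lemma~\ref{lem:rec} applies and $H_{k+1}\succ0$. By \eqref{eq:gperp} and \eqref{eq:ab},
\begin{equation}\label{eq:wz}
|w_k|_*\leq\frac{2M}{c_1}t_k^{p-1}\omega_k,\qquad |z_k|_*\leq\frac{2M}{c_1}t_k^{-p}\omega_k .
\end{equation}

\emph{The contraction factor.} From \eqref{eq:wz} and $\gamma\leq\rho$, we get $|z_k^\top N_kw_k|\leq C\gamma^2/t_k\leq C\mu_k^2t_k$. Divide \eqref{eq:recl} by $t_{k+1}$, and use \eqref{eq:ab} together with $\ell_k/t_{k+1}=(1-\hat r_k)/\hat r_k$. This gives
\begin{equation}\label{eq:ratio}
|\hat r_{k+1}-\phi(\hat r_k)|\leq C\mu_k .
\end{equation}
By Lemma~\ref{lem:phi}, $\hat r_{k+1}\in[1/2,\bar r]$ for large $\Lambda$. In particular, $\ell_{k+1}\geq(1-\bar r)t_{k+1}>0$.

\emph{The transverse motion.} By \eqref{eq:recN} and \eqref{eq:wz},
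\begin{equation}\label{eq:Delta}
t_{k+1}|\Delta_k|_*\leq\frac{4|w_k|_*}{1-\bar r}\leq At_k^{p-1}\omega_k .
\end{equation}
Since $\ell_k+t_{k+1}=t_k$ and $t_k^{p-1}\leq t_k$,
\[
\omega_{k+1}\leq\gamma+|v_k|_*+(\ell_k+t_{k+1})|\psi_k|_*+t_{k+1}|\Delta_k|_*\leq(1+At_k)\omega_k .
\]
Iterating and using \eqref{eq:sums}, we obtain $\omega_{k+1}\leq\omega_0\exp(A/(1-\bar r))\leq\Omega\gamma$.

\emph{The matrix.} By \eqref{eq:Delta}, $|\Delta_k|_*\leq C\gamma t_k^{p-2}$. Combining this with \eqref{eq:ab} and \eqref{eq:wz},
\[
|\Delta_k|_*|z_k|_*\leq\frac{C\gamma^2}{t_k^2}\leq C\mu_k^2,\qquad
\frac{\ell_k}{\alpha_k-\beta_k}|\Delta_k|_*^2\leq Ct_k^{2-2p}\gamma^2t_k^{2p-4}\leq C\mu_k^2 .
\]
Thus \eqref{eq:recN} gives $|N_{k+1}|_*\leq|N_k|_*+C\mu_k^2$. Summing and using \eqref{eq:sums}, we get $|N_{k+1}|_*\leq2+C/\Lambda\leq4$ for large $\Lambda$. This proves $\mathsf P(k+1)$.

\subsubsection{Final conclusion}

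Let $k_1$ be the first index with $t_{k_1}<\Lambda\rho$. The induction shows that $k_1$ is finite, that $\mathsf P(k)$ holds for $k\leq k_1$, and that $f$ decreases strictly up to that index. Moreover, $\mu_k\leq2/\Lambda\leq1$ for $k\leq k_1$. By \eqref{eq:ratio} and Lemma~\ref{lem:phi},
\[
|\hat r_{j+1}-r_{j+1}|\leq(1-1/m)|\hat r_j-r_j|+C\mu_j\qquad(j<k_1).
\]
All the factors are at least $1/2$. Therefore, for $k\leq k_1$,
\[
|\log(\tau_k/t_k)|\leq2\sum_{j<k}|\hat r_j-r_j|\leq2m\Big(M\rho+C\sum_{j\leq k}\mu_j\Big)\leq C\mu_k .
\]
It follows that $|t_k-\tau_k|\leq C'\mu_kt_k=C'\rho$ for some $C'=C'(p,M)$. Take $C_*=\Lambda+C'$. Then $\tau_{k_1}<C_*\rho$, so every $k$ with $\tau_k\geq C_*\rho$ satisfies $k<k_1$. For such $k$, we also have $|v_k|_*\leq\Omega\gamma\leq C_*\gamma$. \qed

\subsection{Probabilistic estimates}\label{app:prob}

From now on $\Sigma=I$, which is no loss by the invariance noted in Section~\ref{sec:bfgs}. Write $\zeta_i=\sigma\xi_i$, let $\mathbf X$ be the matrix with rows $X_i^\top$, and set
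\[
\|v\|_n=\Big(\frac1n\sum_{i=1}^n(X_i^\top v)^{2p}\Big)^{1/(2p)}.
\]
We call an event \emph{likely} if its probability is at least $1-\delta/50$. The proof of each theorem uses fewer than $50$ likely events, and we work on their intersection. Both cases of Assumption~\ref{ass:n} imply $n\geq C_0D$ and $n\geq C_0(1+\log(1/\delta))^p$.

We use four standard facts; see \citet{Ver18}.
\begin{itemize}
\item[(F1)] \emph{Chevet's inequality with Gaussian concentration.} Let $\mathsf N\leq b\|\cdot\|$ be a seminorm on $\R^n$, and let $Z\sim\mathcal N(0,I_n)$. It is likely that $\sup_{\|v\|\leq1}\mathsf N(\mathbf Xv)\leq\mathbb E\,\mathsf N(Z)+Cb\sqrt D$.
\item[(F2)] \emph{The VC inequality.} For a class of sets of VC dimension at most $Cd$, it is likely that all empirical frequencies are within $C\sqrt{D/n}$ of the corresponding probabilities.
\item[(F3)] \emph{Bernstein's inequality.} A sum of $n$ independent centered variables with sub-exponential norms at most $b$ exceeds $Cb(\sqrt{nx}+x)$ in absolute value with probability at most $2\exp(-x)$.
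\item[(F4)] \emph{Nets.} The unit ball of any norm on $\R^d$ has an $\eta$-net, in that norm, with at most $(1+2/\eta)^d$ points.
\end{itemize}

\begin{lemma}\label{lem:basic}
Let $c_0=4^{-2p}/2$. Under Assumption~\ref{ass:n}, each of the following is likely.
\begin{itemize}
\item[(i)] For all unit vectors $x,y$, we have $\frac1n\sum_i(X_i^\top x)^{2p-2}(X_i^\top y)^2\geq c_0$, even if any one summand is deleted. In particular, $\|v\|_n\geq c\|v\|$ for all $v$.
\item[(ii)] For a fixed $v$, we have $\|v\|_n\leq C\|v\|$. In case (a), this holds for all $v$ simultaneously.
\item[(iii)] For all $v_1,\dots,v_p$,
\[
\Big|\frac1n\sum_i\xi_i\prod_{j=1}^pX_i^\top v_j\Big|\leq C\sqrt{D/n}\,\prod_{j=1}^p\|v_j\|_n .
\]
For a fixed tuple, $D$ may be replaced by $1+\log(1/\delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We use the small-ball argument of \citet{KM15}. The sets $\{z:|z^\top x|\geq1/4,\ |z^\top y|\geq1/4\}$ have Gaussian measure at least $0.6$. Each is a fixed Boolean combination of four halfspaces, so the class has VC dimension at most $Cd$. By (F2), each set contains at least $n/2+1$ of the $X_i$ when $C_0$ is large.

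(ii) Apply (F1) to the $\ell_{2p}$ norm, for which $b=1$ and $\mathbb E\,\mathsf N(Z)\leq Cn^{1/(2p)}$. This gives $\|v\|_n\leq C(1+\sqrt D\,n^{-1/(2p)})\|v\|$ for all $v$. For a fixed $v$, use the same bound with $d=1$.

(iii) Condition on $\mathbf X$. If $\|v_j\|_n\leq1$ for all $j$, the average is a centered Gaussian with variance at most $1/n$, by H\"older's inequality. This proves the claim for a fixed tuple. For the uniform claim, take a $1/(2p)$-net of the unit ball of $\|\cdot\|_n$. By multilinearity, the supremum is at most twice the maximum over tuples from the net. There are at most $(1+4p)^{pd}$ such tuples, and a union bound completes the proof.
\end{proof}

Define the symmetric multilinear maps
\[
\cA(v_1,\dots,v_m)=\frac1n\sum_i\Big(\prod_{j=1}^mX_i^\top v_j\Big)X_i,\qquad
\cB(v_1,\dots,v_{p-1})=\frac1{\sqrt{nD}}\sum_i\xi_i\Big(\prod_{j=1}^{p-1}X_i^\top v_j\Big)X_i .
\]
We write $v^{[j]}$ for an argument repeated $j$ times. Then
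\begin{equation}\label{eq:grad}
\frac1{2p}\nabla\Ln(\theta)=\cA(\theta^{[m]})-\cQ(\theta^{[p-1]}),\qquad
\cQ(\cdots):=\cA(\theta^{*[p]},\cdots)+\varepsilon_n\cB(\cdots).
\end{equation}
When $n\ll d^p$, the Euclidean norm of $\cA$ is large. The next lemma supplies a norm in which it is at most polylogarithmic.

\begin{lemma}\label{lem:norm}
Suppose Assumption~\ref{ass:n} holds. Let $e,e'$ be unit vectors, deterministic in case (b), and let $S=\cA(e^{[m-1]},\cdot)$. On an intersection of at most $15$ likely events, which in case (a) do not depend on $e,e'$, we have $c_0I\preceq S\preceq CI$. On the same event, there is a norm $|\cdot|_*\geq\|\cdot\|$ on $\R^d$ such that $|e|_*=|e'|_*=1$, $|S^{-1}|_*\leq C$, and
\[
|\cA(v_1,\dots,v_m)|_*\leq CK\prod_j|v_j|_*,\qquad
|\cB(v_1,\dots,v_{p-1})|_*\leq CK\prod_j|v_j|_*
\]
for all arguments.
\end{lemma}

\begin{proof}
In case (a), the Euclidean norm works, by Lemma~\ref{lem:basic} and H\"older's inequality.

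Consider case (b). Let $\lambda=C'\sqrt L$ with $C'=C'(p)$ large, and let $\chi=\sqrt d+\lambda\leq2\lambda\sqrt d$. Choosing $C_0$ after $C'$, we have
\begin{equation}\label{eq:nbig}
(4\lambda)^m\chi^2\leq c_0n/2,\qquad \chi^2\leq\sqrt{nd}\leq n .
\end{equation}
Put $a_i=X_i^\top e$. By (F1) and Gaussian tail bounds, each of the following is likely:
\[
\|\mathbf X\|\leq2\sqrt n,\qquad \max_i\|X_i\|\leq\chi,\qquad \max_i|\xi_i|\leq\lambda,\qquad \max_i|a_i|\leq\lambda .
\]
Lemma~\ref{lem:basic} gives $S\succeq c_0I$ and $e^\top Se=\|e\|_n^{2p}\leq C$. The restriction of $\mathbf X$ to $e^\perp$ is independent of $(a_i)$. Apply (F1) to it conditionally on $(a_i)$, with $\mathsf N(z)^2=\frac1n\sum_ia_i^{2p-2}z_i^2$. For all unit $v\perp e$, this gives
\[
(v^\top Sv)^{1/2}\leq\|e\|_n^{p-1}+C\lambda^{p-1}\sqrt{D/n}\leq C.
\]
Hence $S\preceq CI$.

\medskip
\emph{Step 1: Euclidean bounds for flat arguments.} Call $v$ \emph{flat} if $\|v\|\leq2$ and $\max_i|X_i^\top v|\leq4\lambda$. We claim that there is a $K_0$ with $(4\lambda)^p\leq K_0\leq CK$ such that, for all $x$ and all flat $v_j$,
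\begin{equation}\label{eq:flat}
\|\cA(x,v_1,\dots,v_{m-1})\|\leq K_0\|x\|,\qquad
\|\cB(x,v_1,\dots,v_{p-2})\|\leq K_0\|x\| .
\end{equation}
The first norm is at most $(4\lambda)^{2p-2}\|\mathbf X\|^2\|x\|/n$, which is of the required form.

For the second, let $\operatorname{cl}$ denote clipping to $[-4\lambda,4\lambda]$. For $x,y,v_1,\dots,v_{p-2}$ in the ball of radius $2$, consider
\[
W=\sum_i\operatorname{cl}(\xi_i)(X_i^\top x)(X_i^\top y)\prod_{j=1}^{p-2}\operatorname{cl}(X_i^\top v_j).
\]
For fixed vectors, the summands are independent and centered, with sub-exponential norms at most $C\lambda^{p-1}$. Take an $n^{-2}$-net of the ball for each of the $p$ vectors, giving at most $(5n^2)^{pd}$ tuples. By (F3) and $n\geq dL$, it is likely that $|W|\leq C\lambda^{p-1}\sqrt{ndL}$ for all these tuples. Moving each vector by at most $n^{-2}$ changes $W$ by at most $Cn\lambda^{p-1}\chi^3n^{-2}\leq C\lambda^{p-1}\sqrt n$. Thus $|W|\leq C\lambda^p\sqrt{nd}$ on the whole product of balls.

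For flat $v_j$, no clipping occurs, and $W=\sqrt{nD}\,y^\top\cB(x,v_1,\dots,v_{p-2})$. Since $p\leq2p-2$, this proves \eqref{eq:flat}.

\medskip
\emph{Step 2: a finite family of flat vectors.} Consider the three operations
\[
\frac{\cA}{2pK_0},\qquad \frac{\cB}{2pK_0},\qquad \frac{c_0}2S^{-1}.
\]
An \emph{expression} $\pi$ is one of the symbols $e,e'$, or an operation applied to the appropriate number of expressions. Let $|\pi|$ be the number of operations in $\pi$, and let $v_\pi\in\R^d$ be its value. Let $v_\pi^{(i)}$ be its value when the $i$th summand is deleted from each of $\cA$, $\cB$ and $S$. Then $v_\pi^{(i)}$ is independent of $X_i$.

Let $j_0=\lceil\log_2n\rceil$. In prefix notation, an expression with $|\pi|\leq j_0$ is a word of length at most $1+mj_0$ in five symbols. There are thus at most $6^{1+mj_0}$ such expressions, a number polynomial in $n$. For large $C'$, a union bound shows that it is likely that
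\begin{equation}\label{eq:indep}
|X_i^\top v_\pi^{(i)}|\leq\lambda\|v_\pi^{(i)}\|\qquad\text{for all }i\text{ and all }|\pi|\leq j_0 .
\end{equation}
We prove by induction on $|\pi|\leq j_0$ that
\begin{equation}\label{eq:loo}
\|v_\pi\|\leq1,\qquad \max_i\|v_\pi-v_\pi^{(i)}\|\leq1/\chi .
\end{equation}
Note first that \eqref{eq:indep} and \eqref{eq:loo} imply $\|v_\pi^{(i)}\|\leq2$ and $|X_i^\top v_\pi|\leq2\lambda+1$ for all $i$. Consequently $|X_j^\top v_\pi^{(i)}|\leq2\lambda+2$ for all $i,j$. So $v_\pi$ and all the $v_\pi^{(i)}$ are flat.

The claim \eqref{eq:loo} is trivial for $e$ and $e'$. Suppose the outermost operation of $\pi$ is the normalized $\cA$ or $\cB$. Then $\|v_\pi\|\leq1$ by \eqref{eq:flat}. Replace the arguments one at a time by their leave-one-out versions. By \eqref{eq:flat}, this changes the unnormalized value by at most $mK_0/\chi$. Deleting the $i$th summand then changes it by at most $(4\lambda)^m\chi/n$ for $\cA$, and by at most $(4\lambda)^p\chi/\sqrt{nD}$ for $\cB$. Both are at most $K_0/\chi$ by \eqref{eq:nbig}. Since $m+1=2p$, \eqref{eq:loo} follows.

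Suppose instead that $v_\pi=\frac{c_0}2S^{-1}v_{\pi'}$. By Lemma~\ref{lem:basic}(i), both $v_\pi$ and $v_\pi^{(i)}$ have norm at most $1$. The resolvent identity gives
\[
v_\pi-v_\pi^{(i)}=\frac{c_0}2S^{-1}\big(v_{\pi'}-v_{\pi'}^{(i)}\big)-\frac{a_i^{m-1}}n\big(X_i^\top v_\pi^{(i)}\big)S^{-1}X_i .
\]
By \eqref{eq:indep} and \eqref{eq:nbig}, its norm is at most $1/(2\chi)+\lambda^m\chi/(c_0n)\leq1/\chi$. This completes the induction.

\medskip
\emph{Step 3: the norm.} Call a vector an \emph{atom} if it equals $\pm2^{-|\pi|}v_\pi$ with $|\pi|\leq j_0$, or if its Euclidean norm is at most $1/\chi$. All atoms are flat and lie in the Euclidean unit ball. Their convex hull is a symmetric convex body containing $e$ and $e'$. It is therefore the unit ball of a norm $|\cdot|_*\geq\|\cdot\|$ with $|e|_*=|e'|_*=1$.

Apply one of the three operations to atoms. If some argument has norm at most $1/\chi$, then so does the result, by \eqref{eq:flat} or by $S\succeq c_0I$. Otherwise, the result is $\pm2^{1-|\pi|}v_\pi$ for an expression $\pi$ whose arguments each have at most $j_0$ operations. If $|\pi|\leq j_0$, this is twice an atom. If $|\pi|>j_0$, we still have $\|v_\pi\|\leq1$, by \eqref{eq:flat} or by $S\succeq c_0I$. The result then has norm at most $2^{-j_0}\leq1/\chi$, so it is an atom.

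In all cases, the result has $|\cdot|_*$-norm at most $2$. By multilinearity, the same is true for arguments in the convex hull of the atoms. Undoing the normalization of the operations proves the lemma.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:fine}}\label{app:main}

\emph{Sublevel sets.} We have $\Ln(\theta)-\Ln(0)=\|\theta\|_n^{2p}-\frac2n\sum_iY_i(X_i^\top\theta)^p$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:basic}(ii)--(iii), for all $\theta$,
\begin{equation}\label{eq:cross}
\Big|\frac1n\sum_iY_i(X_i^\top\theta)^p\Big|\leq\big(\|\theta^*\|_n^p+C\varepsilon_n\big)\|\theta\|_n^p\leq b\|\theta\|_n^p,\qquad b:=C\rho_n^p .
\end{equation}
So $\Ln(\theta)\leq\Ln(\theta')$ implies $(\|\theta\|_n^p-b)^2\leq(\|\theta'\|_n^p+b)^2$, and hence $\|\theta\|_n^p\leq\|\theta'\|_n^p+2b$. Using Lemma~\ref{lem:basic}(i) and $\|\theta^*\|\leq\rho_n$, we conclude that
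\begin{equation}\label{eq:level}
\Ln(\theta)\leq\Ln(\theta')\quad\Longrightarrow\quad\|\theta-\theta^*\|\leq C(\|\theta'\|_n+\rho_n).
\end{equation}
In case (a), $\|\theta_0\|_n\leq CR$. Taking $\theta'=\theta_0$ proves the last sentence of Theorem~\ref{thm:main}.

\medskip
\emph{Normalization.} Assume \eqref{eq:far}. Divide $\theta$ and $\theta^*$ by $R$, and divide $Y_i$ and $\sigma$ by $R^p$. This divides $\rho_n$ and $\tilde\rho_n$ by $R$ and leaves $X_i$ and $\xi_i$ unchanged. We may thus assume $R=1$ and write $\theta_0=e$. Apply Lemma~\ref{lem:norm} with $e'$ parallel to $\theta^*$, so that $|\theta^*|_*=\|\theta^*\|$.

Set $\rho=\rho_n$ for Theorem~\ref{thm:main} and $\rho=\tilde\rho_n$ for Theorem~\ref{thm:fine}, and let $\gamma=\rho^{(p+1)/2}$. Condition \eqref{eq:far} gives $K\leq\rho_n^{-p/4}$. Since $p\geq2$, it follows that $K\rho_n^{(p-1)/2}\leq1$. This implies $\tilde\rho_n\leq\rho_n$ and, for either choice of $\rho$,
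\begin{equation}\label{eq:scales}
K\rho_n^p\leq\gamma,\qquad K\gamma\leq\rho,\qquad \|\theta^*\|\leq\rho\leq1/C_1 .
\end{equation}
By Lemma~\ref{lem:norm}, \eqref{eq:scales} and \eqref{eq:cross},
\begin{equation}\label{eq:Q}
|\cQ(v_1,\dots,v_{p-1})|_*\leq C\gamma\prod_j|v_j|_*,\qquad
|e^\top\cQ(e^{[p-1]})|=\Big|\frac1n\sum_iY_i(X_i^\top e)^p\Big|\leq C\rho^p .
\end{equation}
For Theorem~\ref{thm:fine}, the last bound is obtained from the fixed-tuple version of Lemma~\ref{lem:basic}(iii), which applies because $e$ is deterministic.

\medskip
\emph{The initial Hessian.} By \eqref{eq:grad},
\[
J:=\frac1{2p}\nabla^2\Ln(e)=S(mI-E),\qquad E=(p-1)S^{-1}\cQ(e^{[p-2]},\cdot).
\]
For large $C_1$, we have $|E|_*\leq C\gamma\leq1$. The matrix $E$ is similar to the symmetric matrix $mI-S^{-1/2}JS^{-1/2}$, so $(m-1)S\preceq J\preceq(m+1)S$. Together with a Neumann series, this gives
\begin{equation}\label{eq:J}
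cI\preceq J\preceq CI,\qquad |J^{-1}S|_*\leq1,\qquad |J^{-1}|_*\leq C .
\end{equation}
Introduce the inner product and the objective
\begin{equation}\label{eq:inner}
\langle x,y\rangle_J=\frac{x^\top Jy}{e^\top Je},\qquad f=\frac{\Ln}{2p\,e^\top Je}.
\end{equation}
The norm $\|\cdot\|_J$ is within constant factors of $\|\cdot\|$, and $\|e\|_J=1$. In this inner product, the gradient of $f$ is $g=J^{-1}\nabla\Ln/(2p)$, and its Hessian at $e$ is the identity. Therefore $(\theta_k^n)$ is the BFGS sequence for $f$ started from $e$ with $H_0=I$.

\medskip
\emph{Verification of Assumption~\ref{ass:cone}.} Let $t\in[\rho,1]$ and $|v|_*\leq\gamma t/\rho$. By \eqref{eq:scales}, $|v|_*\leq t/K$. Expanding by multilinearity,
\begin{align*}
\big|\cA((te+v)^{[m]})-t^mSe-mt^{m-1}Sv\big|_*&\leq CKt^{m-2}|v|_*^2\leq Ct^{m-1}|v|_*,\\
\big|\cQ((te+v)^{[p-1]})-t^{p-1}\cQ(e^{[p-1]})\big|_*&\leq C\gamma t^{p-2}|v|_* .
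\end{align*}
Let $q=J^{-1}\cQ(e^{[p-1]})$. The formula for $J$ gives $mJ^{-1}Se=e+(p-1)q$. By \eqref{eq:J}, the term linear in $v$ satisfies $|J^{-1}Sv|_*\leq|v|_*$, with no factor of $K$. Hence
\begin{equation}\label{eq:expand}
\Big|g(te+v)-\frac{t^m}me-\Big(\frac{p-1}mt^m-t^{p-1}\Big)q\Big|_*\leq C(t^{m-1}+\gamma t^{p-2})|v|_* .
\end{equation}
By \eqref{eq:Q} and \eqref{eq:J}, $|q|_*\leq C\gamma$ and $|\langle e,q\rangle_J|\leq C\rho^p$. Since $|\langle e,x\rangle_J|\leq C|x|_*$, the projection $x\mapsto x^\perp=x-\langle e,x\rangle_Je$ has $|\cdot|_*$-norm at most $C$. Using $\gamma\leq\rho\leq t$, we deduce from \eqref{eq:expand} that
\begin{align*}
|g(te+v)^\perp|_*&\leq Ct^{p-1}(\gamma+|v|_*),\\
\big|\langle e,g(te+v)\rangle_J-t^m/m\big|&\leq C\rho^pt^{p-1}+C\big(\gamma t^{m-1}+\rho^{p+1}t^{p-2}\big)\frac{|v|_*}\gamma
\leq C\rho\,t^{m-1}\Big(1+\frac{|v|_*}\gamma\Big).
\end{align*}
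Choose $C''\geq1$ with $\|\cdot\|_J\leq C''|\cdot|_*$. Then Assumption~\ref{ass:cone} holds in the inner product \eqref{eq:inner}, with the norm $C''|\cdot|_*$. The constant $M$ depends only on $p$, and not on $C_1$.

\medskip
\emph{Conclusion.} Let $C_*$ be given by Theorem~\ref{thm:stable}, and take $C_1\geq2(2C_*+1)$. For $k\leq T$ we have $\tau_k\geq C_1\rho$, so the theorem applies. It gives $k_{\rm stop}\geq T$ and $\theta_k^n=t_ke+v_k$, with $|t_k-\tau_k|\leq C_*\rho$ and $|v_k|_*\leq C_*\gamma$. Therefore
\[
\|\theta_k^n-\theta^*-\tau_ke\|\leq(2C_*+1)\rho\leq\tau_k/2,
\]
which proves (i). Since $r_T\geq2/3$, we have $C_1\rho\leq\tau_T\leq\frac32C_1\rho$. With Lemma~\ref{lem:phi}, this proves (ii) and completes the proof of Theorem~\ref{thm:fine}.

For (iii), Lemma~\ref{lem:norm} gives $\|v\|_n^{2p}=v^\top\cA(v^{[m]})\leq CK|v|_*^{2p}$ and $\|e\|_n^{2p}=e^\top Se\leq C$. Hence $\|\theta_T^n\|_n\leq Ct_T+CK\gamma\leq C\rho_n$ by \eqref{eq:scales}. Now apply \eqref{eq:level} with $\theta'=\theta_T^n$. The bound covers the stopped iterates because their loss is nonincreasing and $\hat\theta_T=\theta_T^n$. \qed

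\subsection{Proof of Theorem~\ref{thm:middle}}\label{app:middle}

We first prove a local result that keeps the iterates in a ball of the norm $|\cdot|_*$. Its Euclidean part uses the fact that the BFGS update preserves matrix inequalities, as in \citet{RN22}.

\begin{lemma}\label{lem:local}
There is an absolute constant $\kappa_0>0$ with the following property. Let $|\cdot|_*\geq\|\cdot\|$ be a norm, and let $f$ be twice continuously differentiable with $\nabla^2f(\theta_0)=I$. Suppose that $|\nabla^2f(x)-\nabla^2f(y)|_*\leq\Gamma|x-y|_*$ on the ball $\{x:|x-\theta_0|_*\leq2|g_0|_*\}$, and that $\kappa:=\Gamma|g_0|_*\leq\kappa_0$. Then BFGS with $H_0=I$ stays in this ball, and $\|g_k\|\leq2^{-k}\|g_0\|$. As long as $g_k\neq0$, we have $H_{k+1}\succ0$ and $f(\theta_{k+1})<f(\theta_k)$.
\end{lemma}

\begin{proof}
In this proof, $C$ is an absolute constant. Define
\[
E_k=\sup_{\|x\|\leq1}|(H_k-I)x|_*,\qquad a_k=|g_k|_*,\qquad b_k=E_k\|g_k\| .
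\]
We show by induction that $H_k\succ0$ and $a_k+4b_k\leq2^{-k}a_0$. This is clear for $k=0$. Suppose it holds up to index $k$, and that $g_k\neq0$. For $j\leq k$, we have $|s_j|_*\leq a_j+b_j\leq2^{-j}a_0$. So $\theta_0,\dots,\theta_{k+1}$ lie in the ball.

Let $G_j=\int_0^1\nabla^2f(\theta_j+ts_j)\,dt$ and $G_{-1}=I$. Then $u_j=G_js_j$, $|G_j-I|_*\leq2\kappa$ and $|G_j-G_{j-1}|_*\leq3\kappa2^{-j}$. These matrices are symmetric, so the same bounds hold in spectral norm. For $\kappa\leq1/4$, each of $G_j$ and $G_{j-1}$ is therefore at most $1+6\kappa2^{-j}$ times the other in the positive semidefinite order.

Since $u_j=G_js_j$, we have $G_j^{-1}=V_j^\top G_j^{-1}V_j+s_js_j^\top/(s_j^\top u_j)$. Hence, for $\eta\geq1$, the bounds $\eta^{-1}G_j^{-1}\preceq H_j\preceq\eta G_j^{-1}$ imply the same bounds for $H_{j+1}$. Starting from $H_0=G_{-1}^{-1}$, we obtain
\[
\exp(-12\kappa)G_k^{-1}\preceq H_k\preceq\exp(12\kappa)G_k^{-1}.
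\]
It follows that $\|H_k-I\|\leq C\kappa$ and
\begin{equation}\label{eq:gcontract}
\|g_{k+1}\|=\|(I-G_kH_k)g_k\|\leq C\kappa\|g_k\| .
\end{equation}
For small $\kappa_0$, we get $\|s_k\|,\|u_k\|\leq2\|g_k\|$ and $s_k^\top u_k\geq\|g_k\|^2/2$, so $H_{k+1}\succ0$. We also get $f(\theta_{k+1})-f(\theta_k)\leq g_k^\top s_k+\frac12(1+2\kappa)\|s_k\|^2<0$.

It remains to bound $a_{k+1}$ and $b_{k+1}$. From $g_{k+1}=-(H_k-I)g_k+(G_k-I)s_k$, we have $a_{k+1}\leq b_k+2\kappa(a_k+b_k)$. Next,
\[
H_{k+1}-H_k=-\frac{H_ku_ks_k^\top+s_ku_k^\top H_k}{s_k^\top u_k}+\Big(1+\frac{u_k^\top H_ku_k}{s_k^\top u_k}\Big)\frac{s_ks_k^\top}{s_k^\top u_k},
\]
so $E_{k+1}\leq E_k+C(|H_ku_k|_*+|s_k|_*)/\|g_k\|$. Here $|H_ku_k|_*\leq|G_ks_k|_*+E_k\|u_k\|\leq C(a_k+b_k)$. Multiplying by \eqref{eq:gcontract} gives $b_{k+1}\leq C\kappa(a_k+b_k)$. For small $\kappa_0$, we conclude that
\[
a_{k+1}+4b_{k+1}\leq b_k+C\kappa(a_k+b_k)\leq\tfrac12(a_k+4b_k).
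\]
This closes the induction, and \eqref{eq:gcontract} gives the bound on the gradients.
\end{proof}

We now prove the theorem. For $c\leq1/2$, $R=\|\theta_0\|$ is within a factor of $2$ of $\|\theta^*\|$. Normalize as in Appendix~\ref{app:main}, so that $\theta_0=e$ is a unit vector. Apply Lemma~\ref{lem:norm} with $e'$ parallel to $\theta^*-e$, and set
\[
\nu=|\theta^*-e|_*+\varepsilon_n=\|\theta^*-e\|+\varepsilon_n .
\]
By choosing the constant $c$ in the theorem small, we can make $K^2\nu$ as small as we wish.

By \eqref{eq:grad},
\begin{equation}\label{eq:hess}
\frac1{2p}\nabla^2\Ln(\theta)=m\cA(\theta^{[m-1]},\cdot)-(p-1)\cA(\theta^{*[p]},\theta^{[p-2]},\cdot)-(p-1)\varepsilon_n\cB(\theta^{[p-2]},\cdot).
\end{equation}
Let $J$ be this matrix at $\theta=e$. By multilinearity and Lemma~\ref{lem:norm},
\[
|J-pS|_*\leq CK\nu,\qquad |\nabla\Ln(e)|_*\leq CK\nu .
\]
Thus $J=S(pI-E)$ with $|E|_*\leq CK\nu\leq1$. As in the derivation of \eqref{eq:J}, we obtain $cI\preceq J\preceq CI$ and $|J^{-1}|_*\leq C$.

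Use the inner product and the objective in \eqref{eq:inner}, and let $g$ be the corresponding gradient. The Hessian of $f$ at $e$ is the identity, and $|g(e)|_*\leq CK\nu$. By \eqref{eq:hess}, the Hessian of $f$ is $CK$-Lipschitz with respect to $|\cdot|_*$ on $\{|\theta-e|_*\leq1\}$. Multiply $|\cdot|_*$ by a constant so that it dominates $\|\cdot\|_J$. Lemma~\ref{lem:local} then applies with $\kappa\leq CK^2\nu\leq\kappa_0$. In particular, the iterates are well defined and coincide with the stopped iterates.

The iterates and $\theta^*$ lie in a ball $\{|\theta-e|_*\leq CK\nu\}$. On this convex set, the Hessian of $f$ lies between $I/2$ and $2I$. Hence
\begin{align*}
\|\theta_k^n-\theta^*\|_J&\leq2\|g(\theta_k^n)\|_J+2\|g(\theta^*)\|_J,\\
\|g(\theta_k^n)\|_J&\leq2^{-k}\|g(e)\|_J\leq2^{-k}\big(2\|e-\theta^*\|_J+\|g(\theta^*)\|_J\big).
\end{align*}

Finally, $g(\theta^*)=-\sigma J^{-1}Z$, where $Z=\frac1n\sum_i\xi_i(X_i^\top\theta^*)^{p-1}X_i$. Let $S_*=\cA(\theta^{*[m-1]},\cdot)$. The quantity $nZ^\top S_*^{-1}Z$ is unaffected by rescaling $\theta^*$, so it does not depend on $\theta_0$. Given $\mathbf X$, it has the chi-squared distribution with $d$ degrees of freedom, so it is likely to be at most $CD$. Also $\|S_*-S\|\leq|S_*-S|_*\leq CK\nu$, so $S_*\preceq CI$. Thus $\|g(\theta^*)\|_J\leq C\varepsilon_n$, and
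\[
\|\theta_k^n-\theta^*\|\leq C2^{-k}\|e-\theta^*\|+C\varepsilon_n .
\]
Undoing the normalization turns the last term into $C\varepsilon_n/R^{p-1}\leq C\varepsilon_n/\|\theta^*\|^{p-1}$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We may take $\Sigma=I$. Let $e_1$ be the first coordinate vector, and let $\Delta=c'\min\{s,\sigma\sqrt{d/n}/s^{p-1}\}$ with $c'\leq1/4$. For $\omega\in\{-1,1\}^d$, put $\theta_\omega=\frac s2e_1+\Delta\omega/\sqrt d$. Then $s/4\leq e_1^\top\theta_\omega\leq\|\theta_\omega\|\leq s$.

If $\omega$ and $\omega'$ differ in one coordinate, the Kullback--Leibler divergence between the corresponding laws of the sample is
\[
\frac n{2\sigma^2}\,\mathbb E\big[\big((X^\top\theta_\omega)^p-(X^\top\theta_{\omega'})^p\big)^2\big]\leq\frac{Cns^{2p-2}\Delta^2}{\sigma^2d}\leq\frac12
\]
for small $c'$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $\omega$, any estimate of a given coordinate of $\omega$ is therefore wrong with probability at least $1/4$. Hence any estimate of $\omega$ has at least $d/4$ wrong coordinates in expectation, and at least $d/8$ with probability at least $1/8$.

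Given $\hat\theta$, choose $\tilde\theta\in\{\hat\theta,-\hat\theta\}$ with $e_1^\top\tilde\theta\geq0$, and estimate $\omega$ by the signs of the coordinates of $\tilde\theta-\frac s2e_1$. For some $\omega$, we then have $\|\tilde\theta-\theta_\omega\|\geq\Delta/\sqrt8$ with probability at least $1/8$. We always have $\|\tilde\theta+\theta_\omega\|\geq s/4\geq\Delta$. These two bounds prove the proposition. \qed

\end{document}
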